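# Sampling Thresholds for Compressive Sensing MRI with Rician Noise on Fourier-Compressible Images

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhang, Cheng, Fan and Luo handle Rician noise in compressive sensing MRI by treating the data as Fourier samples of a noisy magnitude image. We ask how few samples any method can use in this model. We consider $N$-pixel images whose intensities lie in a fixed positive interval and whose Fourier coefficients lie in a fixed $\ell_p$ ball, $0<p<1$. The noise level is fixed and known, and the mask is deterministic.

Without noise, the worst-case mean squared error cannot tend to zero with fewer than $(N-1)/2$ samples. With Rician noise far fewer suffice, because the variance and skewness of the noise reveal unsampled frequencies. For $p\le2/3$, the minimax error from $M$ samples tends to zero **if and only if** $M/N^{1/2+p/4}\to\infty$. For $2/3<p\le5/6$, which includes the value $0.8$ used by Liu et al., the threshold is $N^{2/3}$ up to logarithms, provided the signal-to-noise ratio exceeds an absolute constant. For larger $p$ a gap remains. The lower bounds hold for every mask and every estimator, and hence for every network.

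## 1 Introduction

Compressive sensing MRI (CS-MRI) shortens a scan by measuring part of k-space and relying on a prior for the rest. Liu et al. (2019a) combine an $\ell_p$ prior with a checked deep network and study convergence to a critical point. They then extend the method to Rician noise and support this extension by experiments. The observation model behind the extension, which reappears in Liu et al. (2019b), is

$$
\mathbf y=\mathbf{PFz},\qquad z_j=\sqrt{(x_j+n_{1j})^2+n_{2j}^2}.\tag{1}
$$

Here $\mathbf x$ is the image, the $n_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables, $\mathbf F$ is the unitary Fourier transform, and $\mathbf P$ keeps the frequencies in a mask $\Omega$. We determine how far better networks, solvers and masks can reduce the number of samples in Eq. (1) on the following class.

Pixels and frequencies range over $G=\mathbb Z_n^2$. Put $N=n^2$, $L=\log N$ and

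$$
\chi_a(j)=e^{2\pi i\langle a,j\rangle/n},\qquad 
\hat x(a)=\frac1N\sum_jx_j\overline{\chi_a(j)},\qquad 
[\mathbf x]_p=\sum_a|\hat x(a)|^p,
$$

so that $\mathbf{Fx}=\sqrt N\hat x$. Fix $p\in(0,1)$, $R>0$, $\sigma>0$ and $I=[t_-,t_+]$ with $0<t_-<t_+$. Define

$$
\mathcal X_p=\Big\{\mathbf x\in I^G:\sum_{a\ne0}|\hat x(a)|^p\le R\Big\},\qquad
\mathcal R_N(M)=\min_{|\Omega|\le M}\ \inf_{\tilde{\mathbf x}}\ \sup_{\mathbf x\in\mathcal X_p}\frac{\mathbb E\|\tilde{\mathbf x}(\mathbf y)-\mathbf x\|^2}{N}.
$$

The sparsity basis here coincides with the measurement basis, so incoherence gives no help. Limits are taken as $n\to\infty$. Constants $c,C$ may depend on $p,R,\sigma,I$.

### Related Works

Guarantees for Fourier undersampling rely on incoherence or smoothness (Krahmer and Ward 2014; Siegel 2025). They extract information from the sampled coefficients of the image itself, and this cannot succeed on $\mathcal X_p$ with $o(N)$ samples (Remark 1). Shimron et al. (2022) show experimentally that k-space synthesized from processed images gives overly optimistic results. They study zero-padding and JPEG compression, and they also note the factor of two gained from conjugate symmetry. The mechanism studied here is different and gains a power of $N$.

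Products of samples are known to carry information about sums and differences of sampling positions. This principle underlies nested arrays (Pal and Vaidyanathan 2010), sparse-ruler covariance estimation (Eldar et al. 2020; Cheng and Chen 2026) and compressive estimation of third-order statistics (Wang and Tian 2020). Fluctuation microscopy uses cumulants in a similar way (Dertinger et al. 2009). Our estimators borrow the principle. Those works use repeated observations, with a mean that is zero or can be averaged out. Eq. (1) gives one observation with an unknown mean, and this mean produces the exponent $1/2+p/4$.

The lower bound hides a change of variance behind a random mean, an idea used in regression by Wang et al. (2008). Its main tool combines the splitting method for total variation estimates (see Bally and Caramellino 2016) with a cumulant expansion in the style of Barbour (1986).

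### Contributions

We know of no earlier minimax sampling threshold for Eq. (1). We prove the following on $\mathcal X_p$.

- No estimator has vanishing risk with a deterministic mask of size $O(N^{\gamma(p)})$, where $\gamma(p)=\min\{1/2+p/4,\ 2/3\}$.
- An $O(N\log N)$-time estimator matches this bound for $p\le2/3$, with no logarithmic loss. A second estimator matches it up to logarithms for $2/3<p\le5/6$ when $t_-/\sigma$ exceeds an absolute constant.
- If the mask is drawn independently of the image and the risk is averaged over it, the threshold falls to $\sqrt N$, up to logarithms.

## 2 A Cumulant Paradigm for CS-MRI

Let $\mu(t)$, $v(t)$ and $\kappa(t)$ be the mean, variance and third cumulant of $z_j$ when $x_j=t$. Functions act on images pixel by pixel. We write $\hat v$ and $\hat\kappa$ for the Fourier coefficients of $v(\mathbf x)$ and $\kappa(\mathbf x)$.

Put $\boldsymbol\xi=\mathbf z-\mu(\mathbf x)$, $\mathbf m=\mathbf F\mu(\mathbf x)$ and $\boldsymbol\zeta=\mathbf F\boldsymbol\xi$. Then $y_a=m_a+\zeta_a$ for $a\in\Omega$. Since the pixels are independent,

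$$
\mathbb E\zeta_a\zeta_b=\hat v(a+b),\qquad 
\mathbb E\zeta_a\overline{\zeta_b}=\hat v(a-b),\qquad
\mathbb E\zeta_a\zeta_b\zeta_c=\frac{\hat\kappa(a+b+c)}{\sqrt N}.\tag{2}
$$

The frequencies on the right need not belong to $\Omega$.

**Gating Module:** Large means $m_a$ would dominate these products, so we discard large samples. Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $T\ge1$ and $u\in\mathbb C$, let $g(u)=u\,\varphi(|u|/T)$. This map is odd, satisfies $|g|\le2T$, and has derivatives of orders one to three bounded independently of $T$.

**Pair Module:** With $\mathcal E_\omega=\{(a,b)\in\Omega^2:a+b=\omega\}$, estimate $\hat v(\omega)$ by

$$
U(\omega)=\frac1{|\mathcal E_\omega|}\sum_{(a,b)\in\mathcal E_\omega}g(y_a)g(y_b).
$$

The quality of the mask is measured by $r(\Omega)=\min_\omega|\mathcal E_\omega|$.

**Triple Module:** Suppose $\Omega=\Omega_1\cup\Omega_2\cup\Omega_3$. Let $\mathcal E'_\omega$ be the set of triples in $\Omega_1\times\Omega_2\times\Omega_3$ with sum $\omega$. Estimate $\hat\kappa(\omega)$ by

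$$
U(\omega)=\frac{\sqrt N}{|\mathcal E'_\omega|}S(\omega),\qquad S(\omega)=\sum_{(a,b,c)\in\mathcal E'_\omega}g(y_a)g(y_b)g(y_c).
$$

**Inversion Module:** We threshold the estimated spectrum and convert the cumulant image into an intensity image, as in Algorithm 1.

> **Algorithm 1.** Input: $\mathbf y$, the mask, a gate $T$ and a tolerance $\eta$.
>
> 1. Compute $g(y_a)$ for $a\in\Omega$.
> 2. Compute $U$ by the pair module and set $f=v$, or by the triple module and set $f=\kappa$.
> 3. Form $\mathbf u=\operatorname{Re}\sum_{|U(\omega)|>2\eta}U(\omega)\chi_\omega$.
> 4. Clip each $u_j$ to $f(I)$ and return $\tilde{\mathbf x}=f^{-1}(\mathbf u)$.

Step 2 consists of convolutions. The algorithm therefore needs a fixed number of FFTs and $O(N)$ scalar function evaluations.

## 3 Theoretical Investigations

The proofs are in the Supplemental Materials. We first record the properties of the Rician law that we need.

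**Proposition 1.**

1. The functions $\mu,v,\kappa$ are entire, and $[\mu(\mathbf x)]_p$, $[v(\mathbf x)]_p$, $[\kappa(\mathbf x)]_p\le C$ on $\mathcal X_p$.
2. We have $\mu'>0$ and $v'>0$ on $(0,\infty)$.
3. There is an absolute constant $s_0$ such that $\kappa'<0$ on $[s_0\sigma,\infty)$.

The lower bound must cover arbitrarily structured masks. We therefore compare two non-Gaussian data distributions directly.

For a mask with $\Omega=-\Omega$, let $\mathcal H$ be the space of real images with spectrum in $\Omega$. Let $\Pi$ be the orthogonal projector onto $\mathcal H$, and let $\mathbf e_j$ be its $j$-th column. Put

$$
\mathcal T_l(\mathbf w)=\sum_jw_j\,\mathbf e_j^{\otimes l}.
$$

Norms of matrices and tensors are Hilbert–Schmidt norms.

**Proposition 2.** Let $\Omega=-\Omega$ and $0<\delta=|\Omega|/N\le N^{-0.3}$. Let $\boldsymbol\xi,\boldsymbol\xi'$ be the centered Rician noises of $\mathbf x,\mathbf x'\in I^G$. Let $Z,Z'$ be Gaussian vectors in $\mathcal H$, possibly degenerate, independent of these noises. Then $Y=Z+\Pi\boldsymbol\xi$ and $Y'=Z'+\Pi\boldsymbol\xi'$ satisfy

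$$
\begin{aligned}
\mathrm{TV}(Y,Y')\le C\big(&\|\mathbb EY-\mathbb EY'\|+\|\operatorname{Cov}Y-\operatorname{Cov}Y'\|\\
&+\|\mathcal T_3(\kappa(\mathbf x)-\kappa(\mathbf x'))\|+\delta^{3/2}\|\mathbf x-\mathbf x'\|+N^{-1/20}\big).
\end{aligned}
$$

The main results are as follows.

**Theorem 1 (pairs).** Let $\Omega$ be any mask with $\Lambda=r(\Omega)/N^{p/2}\ge3$. With the pair module, $T=\log\Lambda$ and $\eta=\Lambda^{-1/3}$, Algorithm 1 has risk at most $C\Lambda^{-(2-p)/3}$ on $\mathcal X_p$. Moreover, $\mathcal R_N(M)\to0$ whenever $M/N^{1/2+p/4}\to\infty$.

**Theorem 2 (triples).** Suppose that $\kappa'$ has no zero in $I$, as is the case when $t_-\ge s_0\sigma$. There is an absolute constant $C_0$ such that $\mathcal R_N(M)\to0$ whenever

$$
M\ge N^{\max\{2/3,\ 1/4+p/2\}}L^{C_0}.
$$

Algorithm 1 with the triple module and a suitable mask achieves this.

**Theorem 3 (lower bound).** For every $K\ge1$,

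$$
\liminf_{n\to\infty}\mathcal R_N\big(KN^{\gamma(p)}\big)>0.
$$

The table lists the resulting conditions for $\mathcal R_N(M)\to0$. The symbol $\gg$ means that the ratio tends to infinity. Starred entries require the hypothesis of Theorem 2.

| Range | Necessary | Sufficient |
|---|---|---|
| $0<p\le2/3$ | $M\gg N^{1/2+p/4}$ | $M\gg N^{1/2+p/4}$ |
| $2/3<p\le5/6$ | $M\gg N^{2/3}$ | $M\ge N^{2/3}L^{C_0}$ (\*) |
| $5/6<p<1$ | $M\gg N^{2/3}$ | $M\ge N^{1/4+p/2}L^{C_0}$ (\*) |

**Remark 1.** Suppose instead that $\mathbf y=\mathbf{PFx}+\mathbf n$, where the noise is zero or has a law independent of $\mathbf x$. If $|\Omega|<(N-1)/2$, the mask misses some pair $\pm\omega\ne0$. Let $t_0$ be the midpoint of $I$. For a small constant $\epsilon$, the images $t_0\pm\epsilon\operatorname{Re}\chi_\omega$ lie in $\mathcal X_p$ and give identically distributed data. The risk is therefore bounded away from zero.

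Even under Eq. (1), minimizers of $\frac12\|\mathbf{PFx}-\mathbf y\|^2+\lambda[\mathbf x]_p$ with $\lambda>0$ fail on these images, because their coefficients at $\pm\omega$ vanish.

**Remark 2.** Theorem 1 applies to ordinary Cartesian masks. Take every $q$-th line together with a block of $w$ consecutive lines, where $q\le w\le n$. Every window of $w$ lines contains at least $\lfloor w/q\rfloor$ lines of the first kind, so $r(\Omega)\ge n\lfloor w/q\rfloor$. For $w=q=\lceil\sqrt n\rceil$ we get $\Lambda\ge n^{1-p}$. Thus $2\lceil\sqrt n\rceil$ of the $n$ lines suffice for every $p<1$.

## 4 CS-MRI with Random Masks and Cosine Priors

The images behind Theorem 3 depend on the mask. Randomizing the mask removes this possibility and changes the exponent.

**Proposition 3.** Allow a random mask with at most $M$ points, independent of the image and the noise and known to the estimator. Average the risk over the mask. The resulting minimax risk on $\mathcal X_p$ stays bounded away from zero if $M=O(\sqrt N)$. It tends to zero if $M\ge\sqrt NL^2$.

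Liu et al. list the discrete cosine transform among their sparsifying transforms. The pair module works there as well, although we do not claim that the number of samples is optimal.

**Proposition 4.** Consider the images in $I^G$ of the form

$$
x_j=\sum_k\alpha_k\prod_{i=1}^2\cos\frac{\pi k_i(j_i+1/2)}{n},\qquad \sum_k|\alpha_k|^p\le R,
$$

where $j,k\in\{0,\dots,n-1\}^2$. On this class, Algorithm 1 has risk $O(1/L)$ for a Cartesian mask with $O(\sqrt nL^8)$ lines.

## 5 Conclusions

In the Rician model of Liu et al., the noise carries information that noiseless samples lack. On $\mathcal X_p$ we found the exact sampling threshold for $p\le2/3$. At sufficient signal-to-noise ratio we found it up to logarithms for $p\le5/6$. We did not close the gap for $5/6<p<1$, and we prove no threshold for wavelet classes.

A scanner undersamples before any magnitude is taken, so it falls under Remark 1. A benchmark synthesized from Eq. (1) can therefore be solvable at sampling rates where the corresponding single-coil acquisition is not. This conclusion is asymptotic. We do not claim that the experiments of Liu et al. exploit the effect.

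## Supplemental Materials

Throughout, $N$ is assumed large. We use three standard facts.

- For $0<p\le1$, the quantity $[\cdot]_p$ is subadditive and submultiplicative, because products of images correspond to convolutions of spectra. Also $\|\mathbf x\|_\infty\le[\mathbf x]_1\le[\mathbf x]_p^{1/p}$. For a power series $f(t)=\sum_l c_lt^l$ it follows that
$$
[f(\mathbf x)]_p\le\sum_l|c_l|^p[\mathbf x]_p^l.\tag{3}
$$
- If $f$ is a Lipschitz function of $(\mathbf n_1,\mathbf n_2)$ and $q\ge2$, then (Pisier 1986)
$$
\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\|\,|\nabla f|\,\big\|_{L^q}.\tag{4}
$$
In particular, Lipschitz functions have sub-Gaussian tails. Note that $\mathbf{Fz}$ is a 1-Lipschitz function of $(\mathbf n_1,\mathbf n_2)$.
- Let $X$ be a sum of independent $d\times d$ matrices with $0\preceq X_i\preceq\delta\,\mathrm{Id}$, and suppose $\mathbb EX\succeq\nu\,\mathrm{Id}$. Then $\mathbb P(\lambda_{\min}(X)\le\nu/2)\le d\,e^{-\nu/(8\delta)}$ (Tropp 2012).

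### Proof of Proposition 1

The Rician moments are

$$
\mathbb Ez^l=(2\sigma^2)^{l/2}\,\Gamma(1+l/2)\;{}_1F_1\big(-l/2;1;-t^2/(2\sigma^2)\big).
$$

They are entire in $t$. Since $[\mathbf x]_p\le R+t_+^p$, part 1 follows from Eq. (3).

For part 2, write $t+n_1+in_2=ze^{i\Theta}$. Given $z$, the angle has density proportional to $\exp(tz\cos\Theta/\sigma^2)$. For $t>0$, the function $\mathbb E[\cos\Theta\mid z]$ is therefore positive and strictly increasing in $z$. Hence $\mu'=\mathbb E\cos\Theta>0$. From $v=t^2+2\sigma^2-\mu^2$ and $t=\mathbb E[z\cos\Theta]$ we obtain

$$
v'=2(t-\mu\mu')=2\operatorname{Cov}(z,\cos\Theta)>0.
$$

For part 3, scale to $\sigma=1$. The large-argument expansion of ${}_1F_1$ (DLMF, §13.7) gives

$$
\mu=t+\frac1{2t}+\frac1{8t^3}+\frac3{16t^5}+O(t^{-7}),\qquad 
\mathbb Ez^3=t^3+\frac{9t}2+\frac9{8t}+\frac3{16t^3}+O(t^{-5}).
$$

Thus $\kappa=\mathbb Ez^3-3\mu(t^2+2)+2\mu^3=t^{-3}+O(t^{-5})$. The derivative of a ${}_1F_1$ is a multiple of another ${}_1F_1$, so $\kappa'$ also has an expansion in powers of $t$. It must be the termwise derivative, which gives $\kappa'=-3t^{-4}+O(t^{-6})$. ∎

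### Proof of Proposition 2

We have $\sum_j\mathbf e_j\mathbf e_j^\top=\mathrm{Id}_{\mathcal H}$ and

$$
\langle\mathbf e_i,\mathbf e_j\rangle=\Pi_{ij}=\frac1N\sum_{a\in\Omega}\chi_a(i-j).
$$

Hence $|\Pi_{ij}|\le\delta$ and $\sum_j\Pi_{ij}^2=\|\mathbf e_i\|^2=\delta$. Let $r_l(\nu)$ count the $l$-tuples in $\Omega$ with sum $\nu$. The identity $\|\mathcal T_l(\mathbf w)\|^2=\sum_{i,j}w_i\overline{w_j}\,\Pi_{ij}^l$ yields, for $l\ge2$,

$$
\|\mathcal T_l(\mathbf w)\|^2\le\delta^{l-1}\|\mathbf w\|^2,\qquad 
\|\mathcal T_l(\chi_\nu)\|^2=N^{2-l}r_l(\nu).\tag{5}
$$

For $s\in[0,1]$, let $\xi_j(s)$ have law $(1-s)\,\mathrm{Law}(\xi_j)+s\,\mathrm{Law}(\xi'_j)$. Let $Z_s$ be Gaussian, with mean and covariance interpolating linearly between those of $Z$ and $Z'$. Take all these variables independent and put

$$
Y_s=Z_s+\sum_j\xi_j(s)\mathbf e_j.
$$

Let $Y_s^{(j)}$ be the same sum without its $j$-th term. Below, $W$ stands for $Y_s$ or for one of the $Y_s^{(j)}$.

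**Step 1: smoothness.** We claim that there is an event $\mathcal B$ with $\mathbb P(\mathcal B)\le Ne^{-c/\delta}$ such that

$$
\big\|\mathbb E[\nabla^l\psi(W+\mathbf h)\mathbf 1_{\mathcal B^c}]\big\|\le C\|\psi\|_\infty\qquad(1\le l\le7)\tag{6}
$$

for all $\mathbf h\in\mathcal H$ and all smooth $\psi$ on $\mathcal H$ with bounded derivatives.

Let $\varpi$ be the probability density proportional to $(\sigma^2-u^2)_+^{16}$. Since $\mu\ge\sigma\sqrt{\pi/2}>\sigma$, the centered Rician densities with $t\in I$ have a common positive lower bound on $[-\sigma,\sigma]$. So the density of each $\xi_j(s)$ is at least $\theta\varpi$ for a constant $\theta>0$.

We can therefore generate the noise in $W$ in two stages. First select each index independently with probability $\theta$, obtaining a set $J$. Then draw the variables $u_i$, $i\in J$, from $\varpi$, and draw the others from the residual laws.

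Let $\mathcal B$ be the event that $\sum_{i\in J}\mathbf e_i\mathbf e_i^\top$ has an eigenvalue below $\theta/4$ on $\mathcal H$. The expectation of this matrix is at least $\theta(1-\delta)\,\mathrm{Id}$. The matrix Chernoff bound above gives the stated probability.

Condition on $J$ outside $\mathcal B$, and on all variables except $\mathbf u=(u_i)_{i\in J}$. Then $W+\mathbf h=\mathbf w+E\mathbf u$, where $\mathbf w$ is fixed and $E\mathbf u=\sum_{i\in J}u_i\mathbf e_i$. The map $E$ has a right inverse $E^+$ of operator norm at most $2/\sqrt\theta$. For a tensor $A$ of order $l$, put $A'=(E^+)^{\otimes l}A$. Integration by parts in $\mathbf u$ gives

$$
\mathbb E\langle A,\nabla^l\psi(\mathbf w+E\mathbf u)\rangle
=(-1)^l\,\mathbb E\Big[\psi(\mathbf w+E\mathbf u)\sum_{\mathbf i\in J^l}A'_{\mathbf i}H_{\mathbf i}\Big],
\qquad H_{\mathbf i}=\prod_{i\in J}\frac{\varpi^{(d_i)}(u_i)}{\varpi(u_i)}.
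$$

Here $d_i$ is the number of occurrences of $i$ in the tuple $\mathbf i$.

Every factor with $1\le d_i\le7$ has mean zero and bounded second moment. Thus $H_{\mathbf i}$ and $H_{\mathbf i'}$ are orthogonal unless the two tuples contain the same set of indices. At most $l^l$ tuples share such a set. The sum therefore has $L^2$ norm at most $C\|A'\|\le C\|A\|$. This proves Eq. (6).

**Step 2: mollification.** To bound the total variation, it suffices to test against $\phi\in C_c^\infty(\mathcal H)$ with $|\phi|\le1$. Let $\psi$ be the convolution of $\phi$ with $\mathcal N(0,N^{-2}\mathrm{Id}_{\mathcal H})$. Applying Eq. (6) to $\phi$ with $l=1$ along segments gives

$$
|\mathbb E\phi(Y_s)-\mathbb E\psi(Y_s)|\le CN^{-1/2}+2\mathbb P(\mathcal B).
$$

We also have the pointwise bound $\|\nabla^l\psi\|\le CN^{3l/2}$. Since $\mathbb P(\mathcal B)$ is smaller than every negative power of $N$,

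$$
\|\mathbb E\nabla^l\psi(W+\mathbf h)\|\le C\qquad(1\le l\le7).\tag{7}
$$

**Step 3: expansion.** Let $\dot\kappa_{l,j}$ be the derivative in $s$ of the $l$-th cumulant of $\xi_j(s)$. Note that $\dot\kappa_{1,j}=0$. We have

$$
\partial_s\mathbb Ee^{u\xi_j(s)}=\Big(\sum_l\frac{\dot\kappa_{l,j}u^l}{l!}\Big)\mathbb Ee^{u\xi_j(s)}.
$$

Comparing coefficients shows that every polynomial $f$ of degree at most six satisfies

$$
\mathbb Ef(\xi_j')-\mathbb Ef(\xi_j)=\sum_{l=2}^6\frac{\dot\kappa_{l,j}}{l!}\,\mathbb Ef^{(l)}(\xi_j(s)).
$$

By Taylor's theorem and boundedness of the moments, the same formula holds for smooth $f$ with error at most $C\|f^{(7)}\|_\infty$.

Apply this to $f(u)=\mathbb E\psi(Y_s^{(j)}+u\mathbf e_j)$. By Eq. (7), $\|f^{(7)}\|_\infty\le C\delta^{7/2}$. Write $D_l=\mathbb E\nabla^l\psi(Y_s)$. Summing over $j$ and adding the derivative of the Gaussian part gives

$$
\begin{aligned}
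\frac{d}{ds}\mathbb E\psi(Y_s)={}&\langle\mathbb EZ'-\mathbb EZ,D_1\rangle+\tfrac12\langle\operatorname{Cov}Z'-\operatorname{Cov}Z,D_2\rangle\\
&+\sum_{l=2}^6\frac1{l!}\langle\mathcal T_l(\dot\kappa_l),D_l\rangle+O(N\delta^{7/2}).
\end{aligned}
$$

The mixtures are centered, so $\dot\kappa_2=v(\mathbf x')-v(\mathbf x)$ and $\dot\kappa_3=\kappa(\mathbf x')-\kappa(\mathbf x)$. In particular, the two second-order terms combine to $\frac12\langle\operatorname{Cov}Y'-\operatorname{Cov}Y,D_2\rangle$.

Cumulants are polynomials in the moments, and the centered Rician moments are Lipschitz on $I$. Hence $|\dot\kappa_{l,j}|\le C|x_j-x_j'|$. By Eqs. (5) and (7), the terms with $l\ge4$ are at most $C\delta^{3/2}\|\mathbf x-\mathbf x'\|$. Finally, $N\delta^{7/2}\le N^{-1/20}$. Bound the remaining terms by Eq. (7) and integrate over $s$. ∎

### Proof of Theorem 1

We prove the next two estimates for all $\mathbf x\in I^G$ and $0<p\le1$, since they are reused later.

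**Inversion.** Suppose that $f'$ has no zero in $I$ and that $\max_\omega|U(\omega)-\widehat{f(\mathbf x)}(\omega)|\le\eta$. After thresholding, the error at $\omega$ is at most $3\min\{\eta,|\widehat{f(\mathbf x)}(\omega)|\}$. Taking real parts and clipping do not increase the error, and $f^{-1}$ is Lipschitz. Parseval's identity gives

$$
N^{-1}\|\tilde{\mathbf x}-\mathbf x\|^2\le C\eta^{2-p}[f(\mathbf x)]_p.\tag{8}
$$

**Estimation.** The gate satisfies

$$
|g(y_a)-g(\zeta_a)|\le C\min\{|m_a|,T\}\le CT|m_a|^p.
$$

The $\zeta_a$ are uniformly sub-Gaussian, so $\mathbb E|g(\zeta_a)g(\zeta_b)-\zeta_a\zeta_b|\le Ce^{-cT^2}$. Each frequency occurs at most once in each position of $\mathcal E_\omega$. Together with Eq. (2), these facts bound the bias of $U(\omega)$.

The last fact also shows that $U(\omega)$ is $CT/\sqrt{r(\Omega)}$-Lipschitz in the Gaussian noise. By a union bound, with probability at least $1-1/N$,

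$$
\max_\omega|U(\omega)-\hat v(\omega)|\le C\Big(\frac{T^2}{r(\Omega)}\sum_{a\in\Omega}|m_a|^p+e^{-cT^2}+T\sqrt{\frac L{r(\Omega)}}\Big).\tag{9}
$$

**Conclusion.** On $\mathcal X_p$, Proposition 1 gives

$$
\sum_{a\in G}|m_a|^p\le CN^{p/2}.\tag{10}
$$

Also $L/r(\Omega)\le C/\Lambda$. With $T=\log\Lambda$, the right side of Eq. (9) is thus at most $\Lambda^{-1/3}$ once $\Lambda$ exceeds a constant. The loss is always bounded and $\Lambda\le N$, so Eq. (8) gives the risk bound. For bounded $\Lambda$ the bound is trivial.

For the last assertion we may assume $M\le N$. Lemma 1 below, with $\delta=M/(6N)$, gives a mask with at most $M$ points and $r(\Omega)\ge M^2/(72N)$. Then $\Lambda\to\infty$. ∎

### Proof of Theorem 2

Put

$$
\bar M=N^{\max\{2/3,\ 1/4+p/2\}}L^{C_1},\qquad\delta=\bar M/N,\qquad r=\delta^2N.
$$

Take the sets $\Omega_i$ of Lemma 1 and the gate $T=L$. Then $|\Omega|\le6\bar M$ and $|\mathcal E'_\omega|\ge\bar Mr/4$. In this proof, $\lesssim$ hides a factor $CL^{C'}$, where $C'$ is absolute and does not depend on $C_1$.

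Set $\beta_a=\min\{|m_a|,1\}$. By Eq. (10), $\sum_a\beta_a\le k$ for an integer $k\le CN^{p/2}$. For large $N$ we have $k\le\sqrt N$. Put $\rho_{ab}=|\hat v(a+b)|+|\hat v(a-b)|$.

**Step 1: approximate independence.** For $l\in\{2,3\}$ and any $a_1,\dots,a_l\in\Omega$, we claim that

$$
\Big|\mathbb E\prod_ig(y_{a_i})\Big|\lesssim\prod_i\beta_{a_i}+\sum_{i<i'}\rho_{a_ia_{i'}}+N^{-1/2}.\tag{11}
$$

As a function of $(\zeta_{a_i})_i\in\mathbb C^l$, the product has second and third derivatives bounded by $CL^2$. Replace the $\xi_j$, one at a time, by independent centered Gaussians of the same variances. Each $\xi_j$ enters with coefficients of modulus $N^{-1/2}$, so each replacement costs $O(L^2N^{-3/2})$.

Next make the $l$ complex Gaussian coordinates independent, keeping their marginals. By Eq. (2), the real covariances that we remove are bounded by the $\rho_{a_ia_{i'}}$. Gaussian interpolation bounds the cost by $CL^2\sum_{i<i'}\rho_{a_ia_{i'}}$.

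Finally, $\mathbb Eg(Z)=0$ for a centered Gaussian $Z$, because $g$ is odd. Hence $|\mathbb Eg(m_a+Z)|\le C\min\{|m_a|,L\}\le CL\beta_a$. This proves Eq. (11).

**Step 2: bias.** Consider a triple in $\mathcal E'_\omega$ with $|m_a|,|m_b|,|m_c|\le1$. The gate acts only if one of the three noises exceeds $L-1$ in modulus. It therefore changes the expectation of the product by $O(N^{-3})$. By Eq. (2),

$$
\mathbb Ey_ay_by_c=\frac{\hat\kappa(\omega)}{\sqrt N}+m_am_bm_c+m_a\hat v(b+c)+m_b\hat v(a+c)+m_c\hat v(a+b).
$$

At most $6kr$ triples contain a mean of modulus greater than one. For those we use Eq. (11) and $|\hat\kappa|\le C$.

Two entries of a triple determine the third. By Lemma 1(b),

$$
\sum_{\mathcal E'_\omega}(\rho_{ab}+\rho_{ac}+\rho_{bc})\le12r[v(\mathbf x)]_1\le Cr.
$$

Lemma 2 bounds $\sum\beta_a\beta_b\beta_c$. Since $krN^{-1/2}\le r$, we get

$$
\Big|\mathbb ES(\omega)-|\mathcal E'_\omega|\frac{\hat\kappa(\omega)}{\sqrt N}\Big|\lesssim\delta k^2+k+r.\tag{12}
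$$

**Step 3: fluctuation.** For $a\in\Omega_1$ define

$$
Q_a=\sum g(y_b)g(y_c),\qquad V_a=\sum\beta_b\beta_c,
$$

where both sums run over the pairs with $(a,b,c)\in\mathcal E'_\omega$. There are at most $2r$ such pairs, so $Q_a$ is $CL\sqrt r$-Lipschitz.

When $b+c$ is fixed, each value of $b-c$ occurs at most four times. Eq. (11) therefore gives

$$
|\mathbb EQ_a|\lesssim V_a+r|\hat v(\omega-a)|+1+rN^{-1/2}.
$$

By Lemma 2 and $k\le\sqrt N$,

$$
\sum_aV_a^2\lesssim\delta k^2r+kr^{3/2}\le2\bar Mr.
$$

Take $q=2L$. Using Eq. (4), $\sum_a|\hat v(a)|^2\le C$ and $1\le r\le\bar M\le N$, we obtain

$$
\sum_{a\in\Omega_1}\|Q_a\|_{L^q}^2\lesssim\bar Mr.
$$

The same holds for the analogous sums indexed by $\Omega_2$ and $\Omega_3$. By the chain rule, $|\nabla S(\omega)|^2$ is at most a constant times the sum of $|Q_a|^2$ over all three positions. Minkowski's inequality and a second use of Eq. (4) give

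$$
\|S(\omega)-\mathbb ES(\omega)\|_{L^q}\lesssim\sqrt{\bar Mr}.
$$

**Step 4: conclusion.** A variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}=N^{-2}$. Also $k,r\le\sqrt{\bar Mr}$. Combining this with Eq. (12), with probability at least $1-1/N$,

$$
\max_\omega|U(\omega)-\hat\kappa(\omega)|\lesssim\frac{\sqrt N}{\bar Mr}\big(\delta k^2+\sqrt{\bar Mr}\big)
\lesssim\frac{N^{p+1/2}}{\bar M^2}+\frac N{\bar M^{3/2}}.
$$

For a large absolute $C_1$ and large $N$, the error is thus at most $\eta=1/L$. Apply Eq. (8) with $f=\kappa$, and take $C_0=C_1+1$. ∎

### Proof of Theorem 3

Enlarge the mask to $\Omega\cup(-\Omega)\cup\{0\}$, which can only help the estimator. Call the new mask $\Omega$ and its size $M$, and put $\delta=M/N$. The data are now equivalent to $\Pi\mathbf z$, and

$$
M^2/N\le CN^{p/2},\qquad M^3\le CN^2.\tag{13}
$$

In particular, Proposition 2 applies. Constants may now depend on $K$, but not on the mask or on the small number $\epsilon>0$ fixed at the end.

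**Step 1: choosing a frequency.** Draw $\omega$ uniformly from $G$. For an integer $l\ne0$, the map $\omega\mapsto l\omega$ is at most $l^2$-to-one. Hence

$$
\mathbb Er_2(\omega)=M^2/N,\qquad \mathbb Er_3(l\omega)\le l^2M^3/N,\qquad \mathbb P(l\omega\in\Omega)\le l^2\delta.
$$

By Markov's inequality and Eq. (13), the following hold together with probability at least $1/3$:

$$
r_2(\omega)\le\frac{4M^2}N,\qquad 
\sum_{l\ne0}e^{-|l|}r_3(l\omega)\le CN,\qquad 
l\omega\notin\Omega\ \text{ for }1\le|l|\le L.\tag{14}
$$

Fix such an $\omega$ and put $\mathbf h=\operatorname{Re}\chi_\omega$.

**Step 2: two separated images.** Let $t_0$ be the midpoint of $I$. The function $X(u)=v^{-1}(v(t_0)+u)$ is analytic near zero. Put $\mathbf x^\pm=X(\pm\epsilon\mathbf h)$. By Eq. (3), $[\mathbf x^\pm-t_0]_p\le C\epsilon^p$, so $\mathbf x^\pm\in\mathcal X_p$ for small $\epsilon$. Since $N/2\le\|\mathbf h\|^2\le N$,

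$$
c\epsilon\sqrt N\le\|\mathbf x^+-\mathbf x^-\|\le C\epsilon\sqrt N.\tag{15}
$$

For $f\in\{\mu,\kappa\}$, consider

$$
w\mapsto f\big(X(\epsilon(w+w^{-1})/2)\big)-f\big(X(-\epsilon(w+w^{-1})/2)\big).
$$

This function is odd, holomorphic and $O(\epsilon)$ on $e^{-1}\le|w|\le e$. Cauchy's estimates for its Laurent series give

$$
f(\mathbf x^+)-f(\mathbf x^-)=\sum_{l\text{ odd}}c_l\chi_{l\omega},\qquad|c_l|\le C\epsilon e^{-|l|}.
$$

By Eq. (14), $\Pi$ removes all terms with $|l|\le L$. By Eq. (5), $\|\mathcal T_3(\chi_{l\omega})\|=\sqrt{r_3(l\omega)/N}$. Using Cauchy–Schwarz for the second bound, we get

$$
\|\Pi(\mu(\mathbf x^+)-\mu(\mathbf x^-))\|\le CN^{-1/2},\qquad 
\|\mathcal T_3(\kappa(\mathbf x^+)-\kappa(\mathbf x^-))\|\le C\epsilon.\tag{16}
$$

**Step 3: matching the covariances.** Let $\boldsymbol\xi^\pm$ be the centered noises of $\mathbf x^\pm$. Then

$$
\operatorname{Cov}(\Pi\boldsymbol\xi^\pm)=v(t_0)\Pi\pm\epsilon B,\qquad B=\Pi\operatorname{diag}(\mathbf h)\Pi.
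$$

Let $\Sigma$ be the set of $a\in\Omega$ with $a+\omega\in\Omega$ or $a-\omega\in\Omega$. This set is symmetric, and $|\Sigma|\le2r_2(\omega)\le8M^2/N$. Let $\Pi_\Sigma$ be the projector onto these frequencies.

Multiplication by $\mathbf h$ shifts frequencies by $\pm\omega$, so $B=\Pi_\Sigma B\Pi_\Sigma$. Since $|h_j|\le1$, we have $-\Pi_\Sigma\preceq B\preceq\Pi_\Sigma$. We may therefore draw, independently of the noise,

$$
\mathbf d^\pm\sim\mathcal N\big(0,\epsilon(\Pi_\Sigma\mp B)\big),\qquad\text{and set}\qquad 
Y^\pm=\Pi\mu(\mathbf x^\pm)+\mathbf d^\pm+\Pi\boldsymbol\xi^\pm.
$$

Both $Y^\pm$ have covariance $v(t_0)\Pi+\epsilon\Pi_\Sigma$. Eq. (13) gives $N\delta^3\le C$. Proposition 2, with Eqs. (15) and (16), now yields

$$
\mathrm{TV}(Y^+,Y^-)\le C\epsilon+o(1).\tag{17}
$$

**Step 4: absorbing $\mathbf d^\pm$ into the image.** The spectrum of $\mathbf d^\pm$ lies in $\Sigma$, and $\mathbb E|\hat d^\pm(a)|^2\le2\epsilon/N$. By Eq. (13),

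$$
\mathbb E[\mathbf d^\pm]_p\le|\Sigma|(2\epsilon/N)^{p/2}\le C\epsilon^{p/2},\qquad 
\mathbb E\|\mathbf d^\pm\|^2\le C\epsilon M^2/N.
$$

The first bound is where the exponent $1/2+p/4$ enters. Call $\mathbf d^\pm$ *good* if both quantities are at most $200$ times these bounds. This has probability at least $0.99$. Define random images by

$$
\mathbf w^\pm=\mu^{-1}\big(\mu(\mathbf x^\pm)+\mathbf d^\pm\big)\ \text{ if $\mathbf d^\pm$ is good},\qquad \mathbf w^\pm=\mathbf x^\pm\ \text{ otherwise}.
$$

In the good case, $[\mu(\mathbf x^\pm)+\mathbf d^\pm-\mu(t_0)]_p\le C\epsilon^{p/2}$. Apply Eq. (3) to the power series of $\mu^{-1}$ at $\mu(t_0)$. For small $\epsilon$, it shows that $\mathbf w^\pm$ is well defined and that $[\mathbf w^\pm-t_0]_p\le C\epsilon^{p/2}$. Thus $\mathbf w^\pm\in\mathcal X_p$ always. Moreover,

$$
\|\mathbf w^\pm-\mathbf x^\pm\|\le C\sqrt{\epsilon M^2/N}=o(\sqrt N).\tag{18}
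$$

Condition on a good $\mathbf d^\pm$. The data generated by $\mathbf w^\pm$ have mean $\Pi\mu(\mathbf x^\pm)+\mathbf d^\pm$, which is also the conditional mean of $Y^\pm$. Apply Proposition 2 with $Z=Z'$ equal to this constant vector. By Eq. (5), the distance between the two conditional laws is at most

$$
C\sqrt\delta\,\|\mathbf w^\pm-\mathbf x^\pm\|+o(1)\le C\sqrt{\epsilon M^3/N^2}+o(1)\le C\sqrt\epsilon+o(1).
$$

**Step 5: testing.** Average over $\mathbf d^\pm$ and use Eq. (17). The data laws under the two priors $\mathbf w^\pm$ are within $0.02+C\sqrt\epsilon+o(1)$ in total variation. Fix $\epsilon$ so that this is at most $1/2$ for large $N$.

Given any estimator, guess the sign according to which of $\mathbf x^\pm$ is nearer to its output. Under at least one prior, this test errs with probability at least $1/4$. When it errs, Eqs. (15) and (18) give $\|\tilde{\mathbf x}-\mathbf w^\pm\|\ge c\epsilon\sqrt N$. The worst-case risk is therefore at least $c\epsilon^2$, uniformly over masks. ∎

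### Proof of Proposition 3

For the lower bound, draw $\omega$ and a sign uniformly, and use the image $\mathbf x^\pm$ from Step 2 above. This prior does not depend on the mask. For each enlarged mask of size $O(\sqrt N)$, Eq. (14) holds with probability at least $1/3$. On that event, Eq. (5) gives

$$
\|B\|=\|\mathcal T_2(\mathbf h)\|\le\sqrt{r_2(\omega)}\le C.
$$

By Proposition 2 and Eqs. (15) and (16), the data laws of $\mathbf x^\pm$ are within $C\epsilon+o(1)$. The testing argument gives Bayes risk at least $c\epsilon^2$ for every mask, even if $\omega$ is revealed.

For the upper bound, take the union of the sets in Lemma 1 with $\delta=L^2/(6\sqrt N)$. Translate it by a uniform element of $G$. Translation preserves $r(\Omega)\ge L^4/72$. By Eq. (10),

$$
\mathbb E\sum_{a\in\Omega}|m_a|^p\le CL^2N^{(p-1)/2}\to0.
$$

With $T=L$, the right side of Eq. (9) is therefore $O(L^{-1/2})$ with probability tending to one, uniformly in $\mathbf x$. Apply Eq. (8) with $\eta=L^{-1/3}$. ∎

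### Proof of Proposition 4

The image is a combination of exponentials $e^{i\langle\theta,j\rangle}$, $\theta\in\mathbb R^2$, whose coefficients have bounded absolute sum. Since $\mu$ and $v$ are entire, the same holds for $\mu(\mathbf x)$ and $v(\mathbf x)$. The Dirichlet kernel estimate gives $[e^{i\langle\theta,\cdot\rangle}]_1\le CL^2$. Hence $[\mu(\mathbf x)]_1$ and $[v(\mathbf x)]_1$ are at most $CL^2$.

Use the mask of Remark 2 with $q=\lceil\sqrt n\rceil$ and $w=q\lceil L^8\rceil$, so that $r(\Omega)\ge\sqrt NL^8$. With $p=1$ and $T=L$, the right side of Eq. (9) is $O(L^{-4})$. Eq. (8) with $p=1$ and $\eta=L^{-3}$ gives risk $O(1/L)$. ∎

## Sampling Masks

This section constructs the masks used above.

**Lemma 1.** Let $0<\delta\le1$ and $r=\delta^2N\ge L^2$. For large $N$ there are sets $\Omega_1,\Omega_2,\Omega_3\subset G$ with the following properties.

- (a) $\delta N/2\le|\Omega_i|\le2\delta N$.
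- (b) For $i\ne i'$ and either sign, every $\omega$ has between $r/2$ and $2r$ representations $a\pm b$ with $a\in\Omega_i$ and $b\in\Omega_{i'}$.
- (c) For all $B,D\subset G$,
$$
|\Omega_i\cap(B+D)|\le6\delta|B||D|+2(|B|+|D|)\log_2N.
$$

*Proof.* Put each frequency in each set independently with probability $\delta$. The counts in (a) and (b) are binomial with means $\delta N$ and $r$. Chernoff's inequality and a union bound give (a) and (b) with probability $1-o(1)$.

A binomial variable $X$ satisfies $\mathbb P(X\ge s)\le2^{-s}$ for $s\ge6\mathbb EX$. So (c) fails for given nonempty $B,D$ with probability at most $N^{-2(|B|+|D|)}$. There are at most $N^{u+u'}$ pairs of sets with sizes $u,u'$. The total failure probability is $O(N^{-2})$. ∎

The next lemma limits how many triples a small set of frequencies can affect. Bounds of this kind are known as sum-capture estimates (see Steinberger 2013). The proof uses the standard device of random subsampling.

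**Lemma 2.** Take the sets of Lemma 1. Let $\beta\in[0,1]^G$ satisfy $\sum_a\beta_a\le k$ for an integer $k\ge1$. Fix $\omega$. For $a\in\Omega_1$, let $V_a$ be the sum of $\beta_b\beta_c$ over $(a,b,c)\in\mathcal E'_\omega$. Then

$$
\sum_{a\in\Omega_1}\beta_aV_a\le C(\delta k^2+kL^2),\qquad 
\sum_{a\in\Omega_1}V_a^2\le C(\delta k^2r+kLr^{3/2}).
$$

*Proof.* Treat the restrictions of $\beta$ to the three sets as separate variables. Each is a convex combination of indicators of sets with at most $k$ elements. Both expressions are convex in each variable. It therefore suffices to prove the bounds for such indicators.

Let $B\subset\Omega_2$ and $D\subset\Omega_3$ have at most $k'$ elements each, and let $\tau\ge1$. Suppose that every element of $A\subset\Omega_1$ has at least $\tau$ representations $\omega-b-d$ with $b\in B$ and $d\in D$. Sample $B'\subset B$ and $D'\subset D$ independently, keeping each element with probability $\tau^{-1/2}$.

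Different representations of one element use different $b$ and different $d$. So each $a\in A$ lies in $\omega-B'-D'$ with probability at least $1-e^{-1}$. Taking expectations in Lemma 1(c) gives

$$
|A|\le C\Big(\frac{\delta k'^2}{\tau}+\frac{k'L}{\sqrt\tau}\Big).\tag{19}
$$

The same holds with the roles of the three sets permuted.

For the second inequality, the $V_a$ are integers and are at most $2r$. Thus

$$
\sum_aV_a^2\le\sum_{1\le\tau\le2r}2\tau\,|\{a:V_a\ge\tau\}|,
$$

and Eq. (19) with $k'=k$ gives the bound.

For the first inequality, regard the three sets as disjoint parts of a hypergraph whose edges are their triples with sum $\omega$. Let $m$ be the number of edges and put $\tau=m/(3k)$. We may assume $\tau\ge1$.

Repeatedly delete any vertex that lies in fewer than $\tau$ remaining edges. At most $3k$ deletions occur, so some edge survives. Apply Eq. (19) with $A$ the largest surviving part and $k'=|A|\le k$. This gives $1\le C(\delta k/\tau+L/\sqrt\tau)$. Hence $\tau\le C(\delta k+L^2)$, and $m=3k\tau$ satisfies the claimed bound. ∎

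## References

Bally, V., and Caramellino, L. 2016. Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.

Barbour, A. D. 1986. Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields* 72.

Cheng, Z., and Chen, S. 2026. Fixed-threshold one-bit Toeplitz covariance estimation under sparse-ruler sampling. arXiv:2606.11110.

Dertinger, T.; Colyer, R.; Iyer, G.; Weiss, S.; and Enderlein, J. 2009. Fast, background-free, 3D super-resolution optical fluctuation imaging (SOFI). *PNAS* 106.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 13.

Eldar, Y. C.; Li, J.; Musco, C.; and Musco, C. 2020. Sample efficient Toeplitz covariance estimation. *SODA*. arXiv:1905.05643.

Krahmer, F., and Ward, R. 2014. Stable and robust sampling strategies for compressive imaging. *IEEE Transactions on Image Processing* 23. arXiv:1210.2380.

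Liu, R.; Zhang, Y.; Cheng, S.; Fan, X.; and Luo, Z. 2019a. A theoretically guaranteed deep optimization framework for robust compressive sensing MRI. *AAAI*. arXiv:1811.03782.

Liu, R.; Zhang, Y.; Cheng, S.; Luo, Z.; and Fan, X. 2019b. Converged deep framework assembling principled modules for CS-MRI. arXiv:1910.13046.

Pal, P., and Vaidyanathan, P. P. 2010. Nested arrays: A novel approach to array processing with enhanced degrees of freedom. *IEEE Transactions on Signal Processing* 58.

Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206.

Shimron, E.; Tamir, J. I.; Wang, K.; and Lustig, M. 2022. Implicit data crimes: Machine learning bias arising from misuse of public data. *PNAS* 119. Preprint titled *Subtle data crimes*, arXiv:2109.08237.

Siegel, J. W. 2025. Nearly optimal bounds on the Fourier sampling numbers of Besov spaces. arXiv:2508.13991.

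Steinberger, J. 2013. Counting solutions to additive equations in random sets. Preprint.

Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Wang, L.; Brown, L. D.; Cai, T. T.; and Levine, M. 2008. Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36.

Wang, Y., and Tian, Z. 2020. Third-order statistics reconstruction from compressive measurements. arXiv:2007.15202.
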